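# Exactly Truthful Planning under Uncertainty from Approximate Regularised Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning for self-interested agents is usually made truthful by payments that presuppose an optimal policy, which is out of reach in large Markov decision processes. We show that approximate values suffice. Consider a problem with horizon $H$, finite action set $\mathcal A$, bounded returns, and risk-neutral agents with private values. Suppose we have a simulator, and a solver that estimates an entropy-regularised optimal value to within $\epsilon$ from any state. We use them to sample from the optimal regularised policy *exactly*. This gives a mechanism that is exactly truthful in expectation and loses at most $\delta$ in welfare. Its expected number of calls does not depend on the number of states or objectives, and is polynomial when $\epsilon\le\delta/(H^{1+\gamma}\ln|\mathcal A|)$ for any fixed $\gamma>0$. With two actions it is $\exp(\tilde O(1+\epsilon H/\delta))$. For $\epsilon\le\delta\le1/8$, this exponent is optimal up to logarithmic factors among mechanisms with black-box access to rewards. In that model, a solver for only the unregularised reported problem is much weaker: $2^{\Omega(H/\log H)}$ calls are needed even at inverse polynomial error.

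## 1 Introduction

Many planning problems involve several parties with objectives of their own. In road maintenance, for example, an authority wants to limit traffic hindrance, while each contractor wants to limit its costs. These costs are private, and a contractor will misstate them if that gets it a better schedule (Scharpff et al. 2013).

Roijers et al. (2014) treat the cooperative version of this problem. Their *approximate optimistic linear support* (AOLS) turns an approximate solver for Markov decision processes (MDPs) into an approximate *convex coverage set* (CCS), which holds a near-optimal policy for every weighting of the objectives. They leave the extension to self-interested agents as future work.

The obstacle is that Vickrey–Clarke–Groves (VCG) payments require exact optimisation. With an approximate solver, an agent may profit by steering the solver's errors (Nisan and Ronen 2007). One could compute an approximate CCS before hearing any reports and optimise exactly over it. However, every private parameter is then an objective, and a CCS can be exponentially large in the number of objectives.

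In this paper, we remove the solver's errors instead. We fix an ideal policy, the optimum of an entropy-regularised problem, and sample its actions exactly. The distribution of the outcome is then the same for every solver that meets the accuracy guarantee. Unlike AOLS, we call the solver from intermediate states and on a randomly perturbed MDP.

We propose two methods. *Exact residual sampling* (ERS) turns sufficiently accurate values into exact samples, using a recursion that branches too rarely to grow. *Blockwise policy improvement* (BPI) produces such values from much coarser ones. It rests on the fact that regularised policy improvement squares the error, with no factor for the horizon.

Let returns lie in $[-1,1]$, let $\epsilon$ be the solver's error and $\delta$ the permitted loss in welfare, and put

$$N=\frac{H|\mathcal A|}{\delta},\qquad \rho=\frac{\epsilon H\ln|\mathcal A|}{\delta}.$$

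Together, the methods give a mechanism that is exactly truthful in expectation. It makes $N^{O((1+\rho)\log H)}$ expected calls in general, and $N^{O(1/\gamma)}$ when $\rho\le H^{-\gamma}$ for $\gamma\in(0,1]$ (Theorem 2). Rewards may have either sign, and private information may arrive during execution.

We also prove two lower bounds, for two actions, black-box rewards and $\epsilon\le\delta\le1/8$. The exponential dependence on $\rho$ is unavoidable (Theorem 3). Moreover, it does not suffice to run the solver only on the unperturbed reported problem (Theorem 4).

## 2 Background

We first describe the planning problem, then the solver, and finally our tools for computing with random estimates.

### 2.1 Planning with Self-Interested Agents

We consider an MDP with horizon $H\ge2$, a finite set $\mathcal A$ of at least two actions, and an arbitrary state space. Time is part of the state, and all functions are assumed measurable. We write $PW(s,a)$ for the expected value of $W$ at the next state.

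A state $s=(s_0,s_1,\dots,s_n)$ has a public part $s_0$ and a part $s_i$ that only agent $i$ observes. The reward is $r=\sum_{i=0}^n r_i$, where $r_i$ depends only on $s_0$, $s_i$ and the action. Along every trajectory, from every state, the sum of $|r|$ is at most 1. A *simulator* returns the rewards and a random successor for any state and action.

Linear multi-objective planning is the case $r_i=\mathbf w_i\cdot\mathbf R_i$, with the weights $\mathbf w_i$ included in $s_i$. The term $r_0$ holds public objectives such as traffic hindrance.

At each step the agents report their private states, and a *mechanism* selects an action and payments. Agents maximise their expected reward plus payments. The mechanism is *truthful* if, after any history, honest reporting is optimal for an agent whenever the others report honestly from then on, even if it knows their states. This is periodic ex post incentive compatibility (Bergemann and Välimäki 2010), in expectation over the mechanism's randomness. The *loss* is the optimal expected return minus the expected return under honest reports.

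### 2.2 Regularised Values and Approximate Solvers

Fix $\delta\in(0,1]$ and the temperature $\tau=\delta/(H\ln|\mathcal A|)$. We measure values in units of $\tau$. For a function $W$ on states, define

$$q_W=\frac r\tau+PW,\qquad BW(s)=\ln\Big(\frac1{|\mathcal A|}\sum_a e^{q_W(s,a)}\Big),\qquad \pi_W(a\mid s)\propto e^{q_W(s,a)}.$$

For a distribution $p$ over actions, let $\kappa(p)\in[0,\ln|\mathcal A|]$ be its Kullback–Leibler divergence from the uniform distribution. Expanding the definitions gives

$$\mathbb E_{a\sim p}\,q_W(s,a)-\kappa(p)=BW(s)-\mathrm{KL}(p\,\|\,\pi_W(s)).\tag{1}$$

The *regularised value* $V^\pi(s)$ is the expected sum of $r/\tau-\kappa(\pi)$ from $s$ onwards. By (1) and backward induction, its maximum over all history-dependent policies is the solution of $V^*=BV^*$ that vanishes at terminal states. The maximum is attained by $\pi^*=\pi_{V^*}$, and

$$V^*(s)-V^\pi(s)=\mathbb E^\pi\sum_t\mathrm{KL}\big(\pi(s^t)\,\|\,\pi^*(s^t)\big),\tag{2}$$

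where $s^t$ runs over the non-terminal states visited from $s$. Because $\kappa\ge0$, with equality for the uniform policy, $|V^*|\le1/\tau$.

**Definition 1.** *An $\epsilon$-solver takes any state $s$ and returns a possibly random number in $[-1,1]$ whose expectation is within $\epsilon$ of $\tau V^*(s)$. Different calls are independent.*

We write $\hat V(s)$ for this expectation divided by $\tau$, and set $\hat V=0$ at terminal states. Thus $\|\hat V-V^*\|_\infty\le\epsilon/\tau=\rho$.

An ordinary approximate MDP solver provides such estimates if it can handle the following perturbed MDP. At every step the planner observes fresh independent standard Gumbel variables $\xi_a$, and action $a$ earns the bonus $\tau(\xi_a-\mathbb E\xi_a-\ln|\mathcal A|)$. Since $\mathbb E\max_a(q_a+\xi_a-\mathbb E\xi_a)=\ln\sum_ae^{q_a}$, the optimal value is $\tau V^*$ (Rust 1987). Suppose the solver returns a policy that is $\epsilon/2$-optimal from $s$. Averaging $\mathrm{poly}(N,1/\epsilon)$ of its simulated returns and clipping to $[-1,1]$ gives an $\epsilon$-solver. The policies returned for different starting states need not agree.

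An *estimator* of a number returns independent bounded samples whose mean is exactly that number. A policy $\pi$ is *available* if, at any state, we can sample from $\pi(s)$ and have an estimator of $\kappa(\pi(s))$. The standard Groves argument reduces our problem to making $\pi^*$ available.

**Proposition 1.** *At each reported state $\hat s$, draw the action $a$ from $\pi^*(\hat s)$. Pay agent $i$ the amount $\sum_{j\ne i}r_j(\hat s,a)-\tau\hat\kappa$, where the sum includes $j=0$ and $\hat\kappa$ is an unbiased estimate of $\kappa(\pi^*(\hat s))$. This mechanism is truthful and has loss at most $\delta$.*

*Proof.* Suppose the other agents are honest. Any reporting strategy of agent $i$ induces a history-dependent policy, and the agent's expected remaining utility is $\tau$ times the regularised value of that policy. This is at most $\tau V^*(s)$, which honesty attains. Regularisation costs any policy between $0$ and $\tau H\ln|\mathcal A|=\delta$, which bounds the loss. □

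If the private information consists of fixed reward functions that are reported once, the argument applies to arbitrary reports of the others. Honesty is then a dominant strategy. As usual, an entry fee that does not depend on an agent's own reports may be charged.

### 2.3 Computing with Estimators

We assume exact real arithmetic and use the *linear Bernoulli factory* of Huber (2016). It is given $C>1$, $\beta\in(0,1)$ and a coin of unknown bias $p$ with $Cp\le1-\beta$. It produces a coin of bias exactly $Cp$, using at most $9.5C/\beta$ tosses in expectation.

The following tools are known; the sampler in part (c) follows Dughmi et al. (2021). We include short proofs.

**Lemma 1.** *Let all given estimators take values in $[-R,R]$, with $R\ge1$.*

*(a) If $\mu\in[x+\beta,y-\beta]$ for known $-R\le x<y\le R$ and $\beta>0$, an estimator of $\mu$ can be turned into one with values in $\{x,y\}$, at an expected cost of $O(R^2/\beta^2)$ samples.*

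*(b) Let $Y_1,Y_2,\dots\in[0,c]$ be independent with mean $\mu$, and let $J$ be an independent Poisson variable with mean $c>0$. Then $\mathbb E\prod_{j\le J}(1-Y_j/c)=e^{-\mu}$.*

*(c) Given estimators of $q_a$ for $a\in\mathcal A$, we can draw $a$ with probability proportional to $e^{q_a}$, and estimate $\ln(|\mathcal A|^{-1}\sum_ae^{q_a})$ without bias, using $\mathrm{poly}(R,|\mathcal A|)$ samples in expectation.*

*Proof.* (a) One sample gives a coin of bias $(R-\mu)/(2R)$. Multiply the bias by $2R/(R-x)$ and take the complement, which has bias $(\mu-x)/(R-x)$. Multiply this by $(R-x)/(y-x)$, and return $y$ on heads and $x$ on tails. Each multiplication costs $O(R/\beta)$ tosses.

(b) The expectation is $\mathbb E(1-\mu/c)^J=e^{-\mu}$.

(c) Average $\lceil|\mathcal A|^2R^2\rceil$ samples for each action, and take the largest average. This is an estimator of a fixed number $m$. By Jensen's inequality and the variances of the averages, $\max_aq_a\le m\le\max_aq_a+1$.

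We have $m+1-q_a\in[1,2R+1]$. By (a), this number has an estimator with values in $\{0,2R+2\}$, so (b) gives a coin of bias $e^{q_a-m-1}$. Propose uniformly random actions until this coin accepts one. Each round succeeds with probability at least $e^{-2}/|\mathcal A|$.

For the logarithm, differentiation in $u$ shows that, for any distribution $p$,

$$\ln\mathbb E_{a\sim p}\,e^{q_a}=\int_0^1\mathbb E_{a\sim p_u}\,q_a\,du,\qquad p_u(a)\propto p(a)e^{uq_a}.\tag{3}$$

Take $p$ uniform, draw $u$ uniformly, draw $a\sim p_u$ as above, and return a fresh sample of $q_a$. □

This gives two conversions, each costing $N^{O(1)}$ expected calls to its inputs and the simulator.

- **From values to a policy.** An estimator of $W$ gives an estimator of $q_W$. By (c), we can sample $\pi_W$ and estimate $BW$. By (1), $\kappa(\pi_W)=\mathbb E_{\pi_W}q_W-BW$, so $\pi_W$ is available.
- **From a policy to values.** Simulating an available policy, and summing rewards minus estimates of $\kappa$, gives an estimator of its regularised value. The simulation may stop at a fixed time and add an estimated terminal value.

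Every function to which we apply these conversions, or which they produce, is bounded by $6/\tau$ in absolute value. After each conversion we use (a) to return the samples to $[-8/\tau,8/\tau]$, so ranges do not grow. All cost bounds hold uniformly over states. By Wald's identity, they therefore multiply when procedures are nested.

## 3 Exact Residual Sampling

Applying the first conversion $H$ times, backwards from the horizon, makes $\pi^*$ available without any solver. However, this costs $N^{O(H)}$ calls. In this section, we show that one accurate value function removes the exponential growth.

Suppose we have an estimator of a function $W$ that vanishes at terminal states and satisfies

$$\|W-V^*\|_\infty\le\eta:=\frac1{24H^2}.\tag{4}$$

Define the *error* $f=V^*-W$ and the *Bellman residual* $b=BW-W$. The operator $B$ is non-expansive, so $|b|\le2\eta$. The residual involves only one step of look-ahead. By Lemma 1, it has an estimator with values in $\{-3\eta,3\eta\}$ and cost $N^{O(1)}$.

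ERS, shown in Algorithm 1, proposes an action from $\pi_W$ (line 2) and corrects it by rejection (line 5). The correction needs samples of $Pf$, which ERS obtains by summing residuals along a trajectory (lines 7–9). That trajectory needs corrected actions too, so the two procedures call each other. The sums lie in $[-G,G]$, where $G=3\eta H=1/(8H)$. Because $G$ is small, line 3 usually requests no trajectory at all.

**Algorithm 1: ERS**

```
Act(s, u):                                    // 0 ≤ u ≤ 1
1   repeat
2       draw a from π_W(s)
3       draw J from Poisson(2G)
4       Y_1, ..., Y_J ← independent calls to Error(s, a)
5       with probability ∏_j (1 − u(G − Y_j)/(2G)), return a

Error(s, a):
6   Y ← 0;  s ← simulated successor of (s, a)
7   while s is not terminal
8       Y ← Y + an estimate of b(s) in {−3η, 3η}
9       draw u uniformly;  a ← Act(s, u);  s ← successor of (s, a)
10  return Y
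```

### 3.1 Correctness

**Theorem 1.** *Let $W$ vanish at terminal states, satisfy (4), and have an estimator with values in $[-8/\tau,8/\tau]$. Then $\pi^*$ is available, at an expected cost of $N^{O(1)}$ calls to this estimator and the simulator.*

*Proof.* Let $p_u(a\mid s)\propto\pi_W(a\mid s)e^{uPf(s,a)}$, so that $p_1=\pi^*$. From $V^*=BV^*$ and (3),

$$f(s)=b(s)+\ln\mathbb E_{a\sim\pi_W(s)}e^{Pf(s,a)}=b(s)+\int_0^1\mathbb E_{a\sim p_u(s)}Pf(s,a)\,du.\tag{5}$$

We prove by backward induction on time that `Error`$(s,a)$ has mean $Pf(s,a)$ and that `Act`$(s,u)$ samples $p_u(s)$.

The procedure `Error` calls `Act` only at later times. Unrolling (5) up to the terminal states, where $f=0$, gives its mean. Next, $u(G-Y_j)\in[0,2G]$. By Lemma 1(b), line 5 therefore accepts a proposal $a$ with probability $e^{u(Pf(s,a)-G)}$. The accepted action has distribution $p_u(s)$.

For the cost, each round accepts with probability at least $e^{-2G}$. It makes $2G$ calls to `Error` in expectation, and each of these calls `Act` at most $H$ times. The expected number of direct recursive calls is thus at most

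$$e^{2G}\cdot2G\cdot H\le\frac{e^{1/4}}4<\frac13.$$

By backward induction, the expected total number of calls to `Act` is at most $3/2$, since $1+\frac13\cdot\frac32=\frac32$. Apart from its recursive calls, each has expected cost $N^{O(1)}$.

Finally, (5) gives an estimator of $f$, and hence of $V^*=W+f$. This gives an estimator of $\kappa(\pi^*)=\mathbb E_{\pi^*}q_{V^*}-V^*$. □

## 4 Blockwise Policy Improvement

ERS applies directly to the solver when $\rho\le1/(24H^2)$. We now show how to reach (4) from any $\rho$. Acting on the solver's values is not enough, because errors at different times can accumulate. BPI instead corrects short intervals of time and then merges them.

A *block* is an interval $I$ of consecutive steps. Given terminal values $g$ at its end, let $V_g$ be the optimal regularised value within the block, and $V_g^\pi$ the value of $\pi$. Equation (2) holds for this shorter problem as well. We call $\pi$ *$\alpha$-optimal for $(I,g)$* if $V_g-V^\pi_g\le\alpha$ at every state of the block. Both values are non-expansive in $g$, so

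$$\alpha\text{-optimal for }g\ \Longrightarrow\ (\alpha+2\|g-g'\|_\infty)\text{-optimal for }g'.\tag{6}$$

Let `Improve`$(\pi,I,g)$ be the policy $\pi_W$ for $W=V_g^\pi$. By Section 2.3, one use of this policy costs $N^{O(1)}$ uses of $\pi$, the simulator and an estimator of $g$.

BPI is shown in Algorithm 2. It solves both halves of a block with the solver's values as terminal values (line 3). It then moves the terminal values of the first half, in small steps, to what the second half actually delivers (line 5). The algorithm only defines nested sampling procedures, and tabulates nothing.

**Algorithm 2: BPI$(I)$, with $K=\lceil16\rho\rceil+2$**

```
1   if I is a single step, return π_W for W = V̂
2   split I into an earlier half I1 and a later half I2
3   π1 ← BPI(I1);  π2 ← BPI(I2)
4   g ← value of π2 at the start of I2, with terminal values V̂
5   for k = 1, ..., K:  π1 ← Improve(π1, I1, V̂ + (k/K)(g − V̂))
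6   return Improve(π1 followed by π2, I, V̂)
```

### 4.1 Correctness

The essential point is that the following bound does not depend on the length of the block.

**Lemma 2.** *If $\pi$ is $\alpha$-optimal for $(I,g)$ and $\alpha\le1$, then* `Improve`$(\pi,I,g)$ *is $\alpha^2$-optimal for $(I,g)$.*

*Proof.* Write $V=V_g$, $W=V_g^\pi$ and $\pi'=\pi_W$. Fix a state $s$, and let $s'$ be its random successor under $\pi'$. By (1), $W\le BW$. Applying (1) with $p=\pi'(s)$, to both $V$ and $W$, gives

$$V(s)-W(s)\ge BV(s)-BW(s)\ge\mathbb E\,[V(s')-W(s')].$$

Hence $D=\alpha-(V-W)$ takes values in $[0,\alpha]$ and satisfies $D(s)\le\mathbb ED(s')$.

Let $z(a)=P(V-W)(s,a)\in[0,1]$, so that $\pi_V(a\mid s)\propto\pi'(a\mid s)e^{z(a)}$. Then

$$
\begin{aligned}
\mathrm{KL}(\pi'(s)\,\|\,\pi_V(s))&=\ln\mathbb E_{\pi'}e^{z-\mathbb E_{\pi'}z}\\
&\le\mathrm{Var}_{\pi'}(z)\le\mathrm{Var}\,D(s')\le\mathbb E[D(s')^2]-D(s)^2.
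\end{aligned}
$$

The first inequality uses $e^x\le1+x+x^2$ for $|x|\le1$. The second is the law of total variance, and the third uses $0\le D(s)\le\mathbb ED(s')$. Along a trajectory of $\pi'$, the last expression telescopes in expectation to at most $\alpha^2$. Equation (2) completes the proof. □

**Lemma 3.** BPI$(I)$ *is $1/4$-optimal for $(I,\hat V)$.*

*Proof.* For a single step, the policy is optimal. Otherwise, assume the claim for both halves.

The optimal value of $(I_2,\hat V)$ is within $\rho$ of $V^*$, and $g$ is within $1/4$ of that optimal value. Therefore $\|g-\hat V\|_\infty\le2\rho+1/4$, and each iteration of line 5 changes the terminal values by at most $1/8$. By (6), the current policy is $1/2$-optimal after the change. Lemma 2 restores $1/4$-optimality.

At the end of the loop, $\pi_1$ is $1/4$-optimal for $g$, and $g$ is within $1/4$ of the optimal continuation. The concatenated policy is thus $1/2$-optimal for $(I,\hat V)$. Line 6 makes it $1/4$-optimal. □

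### 4.2 The Mechanism

**Theorem 2.** *In the setting of Section 2, suppose we have a simulator and an $\epsilon$-solver with known $\epsilon$. Then we can sample exactly from $\pi^*$, and implement a truthful mechanism with loss at most $\delta$, using*

$$N^{O((1+\rho)\log H)}$$

*expected calls to the solver and simulator. If $\rho\le H^{-\gamma}$ with $\gamma\in(0,1]$, then $N^{O(1/\gamma)}$ expected calls suffice. The implied constants are absolute.*

*Proof.* Apply BPI to the whole horizon, where the terminal values $\hat V=0$ are exact. By Lemmas 2 and 3, a further $O(\log\log(4H))$ improvements give an $\eta$-optimal policy. Its value $W$ satisfies (4).

The calls to `Improve` are nested to depth at most

$$(K+1)\lceil\log_2H\rceil+O(\log\log(4H))=O((1+\rho)\log H).$$

Each level multiplies the cost by $N^{O(1)}$. Theorem 1 and Proposition 1 give the first claim.

For the second, we may raise the error bound to $\rho=H^{-\gamma}$. If $\rho>1/100$, then $\log H=O(1/\gamma)$ and the first claim suffices. Otherwise let $M=\lfloor1/(5\sqrt\rho)\rfloor\ge2$. Starting from single steps, we merge up to $M$ adjacent blocks at a time, maintaining policies that are $\rho$-optimal for $\hat V$.

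By (6), each block's policy is $3\rho$-optimal for terminal values $V^*$. By (2), these errors add, so the concatenation is $3M\rho$-optimal for $V^*$. By (6) again, its error for $\hat V$ is at most $3M\rho+2\rho\le\sqrt\rho$. One improvement restores $\rho$-optimality.

After $\lceil\log_MH\rceil=O(1/\gamma)$ rounds, one block covers the horizon. Another $O(1+\log(1/\gamma))$ improvements reach error $\eta$, and we conclude as before. □

Both bounds are polynomial in $|\mathcal A|$ for fixed $\rho$ and $H$. A large joint action can be split into binary decisions, provided the solver accepts the resulting MDP. This multiplies the horizon by $\lceil\log_2|\mathcal A|\rceil$.

In multi-objective terms, the policies $\pi^*$ for all admissible weights form a CCS with additive error $\delta$. Theorem 2 executes the right member of this set exactly, without constructing the set.

## 5 Lower Bounds

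We now show that neither the dependence on $\rho$ nor the perturbation in Section 2.2 can simply be dropped. The bounds apply to all truthful mechanisms, whatever policy they aim for.

### 5.1 Hiding Chains

There is one agent, and the MDP is a known deterministic binary tree of depth $H$. The agent's private type is a function $r$ from leaves to $[0,1]$, received in the last step. As in Theorem 2, the mechanism learns about the reported function only through simulator and solver calls. Each call names a node of the tree, and a reward query names a leaf.

Throughout, $0<\epsilon\le\delta\le1/8$. We consider a mechanism that, for every solver with error at most $\epsilon$, is truthful, has loss at most $\delta$, and makes at most $Q$ expected calls on every type.

**Definition 2.** *A* hiding chain *with parameter $p$ is a random sequence of types $r^0,\dots,r^L$ with values in $[0,8\delta]$, such that $\max r^0\le2\delta$ and $\max r^L=8\delta$. For each $j<L$, the pointwise maximum $\bar r^j=\max(r^j,r^{j+1})$ must not be a multiple of $r^{j+1}$. There must also be a random set $Z_j$ of nodes such that:*

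1. *$\bar r^j=r^j$ on leaves outside $Z_j$;*
2. *at nodes outside $Z_j$, exact solver answers for $\theta r^j$ have error at most $\epsilon$ for $\theta\bar r^j$, for all $\theta\in[0,1]$;*
3. *given $r^j$, each fixed node lies in $Z_j$ with probability at most $p$.*

**Lemma 4.** *If a hiding chain exists, then $Q+1\ge1/(8Lp)$.*

*Proof.* Fix a solver, and let $x(r)$ be the distribution of the leaf reached on report $r$. Let $U(r)$ be the honest utility of type $r$ minus that of type $0$. By truthfulness, $U$ is convex with subgradient $x(r)$. Hence

$$U(r)=\int_0^1r\cdot x(\theta r)\,d\theta,\tag{7}$$

and $U$ is non-decreasing in $r$.

From now on, let $U$ refer to the exact solver. Equation (7) gives $U(r^0)\le2\delta$. The bound on the loss gives $r^L\cdot x(\theta r^L)\ge8\delta-\delta/\theta$. Integrating over $\theta\ge1/2$ yields $U(r^L)\ge3\delta$.

Fix $j$. Modify the exact solver only on the types $\theta\bar r^j$ with $\theta\in(0,1]$: outside $Z_j$, it gives the answers for $\theta r^j$. This is allowed by property 2. Let $\bar U$ be the resulting utility. The solver is unchanged on multiples of $r^{j+1}$, so

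$$U(r^{j+1})=\bar U(r^{j+1})\le\bar U(\bar r^j).$$

Now run the mechanism twice with the same randomness: on $\theta\bar r^j$ with the modified solver, and on $\theta r^j$ with the exact solver. The runs reach the same leaf, and $\bar r^j=r^j$ there, unless the second run queries or ends at a node of $Z_j$. Given $r^j$, the second run is independent of $Z_j$. By property 3, the exception has probability at most $(Q+1)p$. Equation (7) therefore gives

$$\mathbb E\,U(r^{j+1})\le\mathbb E\,\bar U(\bar r^j)\le\mathbb E\,U(r^j)+8\delta(Q+1)p.$$

Summing over $j$ gives $\delta\le8\delta L(Q+1)p$. □

### 5.2 The Required Accuracy

**Theorem 3.** *In the model of Section 5.1, even if the solver can be called at every temperature,*

$$Q+1\ge\frac{e^{k/50}}{16H},\qquad k=\Big\lfloor\frac{\epsilon H}{40\delta}\Big\rfloor.$$

*Proof.* We may assume $k\ge1$. Note that $k\le H/40$. Identify the leaves with $\{-1,1\}^H$, and define

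$$\phi_y(x)=\max(0,\;2\,x\cdot y/H-1).$$

Fix $y^0$, and obtain $y^{j+1}$ from $y^j$ by flipping a uniformly random set of $k$ coordinates. Put

$$L=\lceil2H/k\rceil,\qquad\lambda_j=8\delta(1+k/H)^{j-L},\qquad r^j=\lambda_j\phi_{y^j}.$$

Then $\lambda_0\le2\delta$ and $\lambda_L=8\delta$. The function $\bar r^j$ equals $r^{j+1}>0$ at $y^{j+1}$ and exceeds it at $y^j$, so it is not a multiple of $r^{j+1}$.

Let $Z_j$ be the set of leaves where $r^{j+1}>r^j$. Property 1 is immediate. Flipping $k$ coordinates changes $\phi$ by at most $4k/H$, so

$$0\le\bar r^j-r^j\le5\lambda_jk/H\le\epsilon.$$

This proves property 2 at every temperature.

For property 3, fix a leaf $x$. If $x\cdot y^j<0.45H$, then $x\cdot y^{j+1}<H/2$, so $x\notin Z_j$. Otherwise, let $S$ be the sum of $x_iy^j_i$ over the flipped coordinates. Its mean is at least $0.45k$. Hoeffding's (1963) inequality for sampling without replacement gives

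$$\Pr(S<k/4)\le e^{-(0.2k)^2/(2k)}=e^{-k/50}.$$

If $S\ge k/4$, then $\phi_{y^{j+1}}(x)\le\max(0,\phi_{y^j}(x)-k/H)$. Since $\phi\le1$, this implies $(1+k/H)\phi_{y^{j+1}}(x)\le\phi_{y^j}(x)$, so $x\notin Z_j$. Lemma 4 applies with $p=e^{-k/50}$ and $L\le2H$. □

For two actions, Theorems 2 and 3 thus place the logarithm of the best possible number of calls between

$$\Omega\Big(\frac{\epsilon H}\delta\Big)-O(\log H)\qquad\text{and}\qquad O\Big(\Big(1+\frac{\epsilon H}\delta\Big)\log H\,\log\frac H\delta\Big).$$

### 5.3 Unregularised Solvers

**Theorem 4.** *In the model of Section 5.1, suppose the solver only approximates the unregularised optimal value of the reported MDP, from any state. Then*

$$Q+1\ge\frac{\epsilon}{128\delta}\,2^{\lfloor H/m\rfloor},\qquad m=\lceil\log_2(8\delta/\epsilon)\rceil.$$

*In particular, $Q=2^{\Omega(H/\log H)}$ whenever $\epsilon\ge H^{-O(1)}$.*

*Proof.* We may assume $\ell=\lfloor H/m\rfloor\ge1$. Read the first $m\ell$ actions as $m$ words of $\ell$ bits. Draw independent uniform words $c_1,\dots,c_m$.

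For $0\le j\le L=2^m-1$, write $j$ with $m$ binary digits, most significant first. Let $X_j$ be the set of leaves whose $i$-th word is $c_i$ for every position $i$ where $j$ has digit 1. Let $r^j$ equal $8\delta(j+1)/2^m$ on $X_j$, and zero elsewhere. Then $\max r^0\le\epsilon$ and $\max r^L=8\delta$.

From $j$ to $j+1$, some digit $k$ changes from 0 to 1 and all later digits change from 1 to 0. Let $Z_j$ be the set of nodes whose $k$-th word is complete and equals $c_k$.

We have $X_{j+1}\subseteq Z_j$, which gives property 1. The type $r^j$ does not depend on $c_k$, which gives property 3 with $p=2^{-\ell}$. Since $X_j\not\subseteq X_{j+1}$, the function $\bar r^j$ has two distinct positive values and is not a multiple of $r^{j+1}$.

For property 2, take a node outside $Z_j$. If no leaf of $X_{j+1}$ lies below it, then $\bar r^j$ and $r^j$ agree on its subtree. If such a leaf exists, the node's $k$-th word must be incomplete. Replacing the later words of that leaf by $c_{k+1},\dots,c_m$ gives a leaf of $X_j$ below the same node. The two optimal values then differ by at most $8\delta/2^m\le\epsilon$.

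Lemma 4 applies with $L\le16\delta/\epsilon$. □

## 6 Related Work

Exactly truthful mechanisms for general MDPs are known when an optimal policy can be computed (Cavallo, Parkes, and Singh 2006; Bergemann and Välimäki 2010; Athey and Segal 2013). Proposition 1 is their Groves argument, combined with entropy regularisation as in Huang and Kannan (2012). For large MDPs, Parkes, Singh, and Yanovsky (2004) use sparse sampling and obtain an approximate equilibrium. In contrast, our incentive guarantee is exact, and our overhead need not be exponential in the horizon.

For static problems, Dughmi and Roughgarden (2014) convert fully polynomial approximation schemes into truthful ones, assuming a packing structure. Dughmi et al. (2021) obtain exact truthfulness from samples of expected values. Their exponential Bernoulli race is the one-step tool on which we build.

The closest sampling result is that of Sinclair and Jerrum (1989), which Rohatgi et al. (2025) adapt to imperfect value functions in language generation. With deterministic transitions, $e^{V^*}$ is a weighted count of paths. A random walk then turns coarse counts into nearly exact samples, more efficiently than BPI. Stochastic transitions put an expectation inside the exponent, which destroys that linear structure. Theorem 2 covers this case.

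Grill et al. (2019) use the smoothness of regularised backups to estimate values from a simulator, but do not sample exactly. Quadratic convergence of policy iteration is known (Puterman and Brumelle 1979), also with entropy regularisation (Cen et al. 2022). BPI depends on the horizon-free form in Lemma 2. Subcritical recursion, as in ERS, is used for perfect sampling of spin systems by Anand and Jerrum (2022).

Our lower bounds follow the approach of hiding a profitable deviation from a query algorithm (Dobzinski 2011; Chawla, Immorlica, and Lucier 2012; Gergatsouli, Lucier, and Tzamos 2019). Dughmi and Vondrák (2011) amplify such a gap along a sequence of types. Our constructions must in addition withstand a near-optimal solver that can be restarted at any state.

## 7 Conclusions and Future Work

Approximate planning is compatible with exact incentives. Given a simulator and approximate regularised values, ERS and BPI execute the optimal regularised policy exactly, with a number of calls that does not depend on the number of states or objectives. For two actions and black-box rewards, the transition from polynomial to superpolynomial cost occurs at solver error $\delta/H^{1\pm o(1)}$.

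The guarantees have limits. Truthfulness and cost bounds hold in expectation, and the payments are not budget balanced. The solver needs a known error bound at every state, so the results do not cover heuristics without guarantees.

Two questions remain. First, our bound for constant $\rho$ is quasi-polynomial, and we do not know whether it can be made polynomial with stochastic transitions. Second, our lower bounds use reward functions that can only be queried. It would be useful to know whether they persist when agents report a short, explicit weight vector.
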